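\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{The Quasi-Polynomial Cost of Covariate Shift in Multi-Task and\\ Replay-Based Continual Learning without Task Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task learning (MTL) often starts from a pooled dataset whose examples carry no task labels, and so does continual learning (CL) from a shuffled replay buffer. For $T$ linear regression tasks with standard Gaussian features in dimension $p$, it was recently shown that the tasks can still be learned in polynomial time. However, tasks usually differ in their inputs too, and once each task has its own unknown covariance the best known algorithms are exponential in $T$. This paper shows that the cost of such covariate shift is quasi-polynomial. For well-conditioned covariances, we learn every task of inverse-polynomial weight, up to its own noise level, in time $p^{O(\log T)}$ and with no separation assumption. We also prove a nearly matching statistical query lower bound of $p^{\Omega(\log T/(\log\log T)^2)}$, which holds even when all covariances tend to the identity. The lower bound rests on a new cancellation mechanism for mixtures of centered Gaussians. The same mechanism shows that estimating the pooled distribution is as hard as detecting noisy sparse parities, for every algorithm. Finally, the barrier disappears for a continual learner that stores consecutive pairs of examples in its buffer.
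\end{abstract}

\section{Introduction}

Multi-Task Learning (MTL) trains one model on the data of several tasks. Continual Learning (CL) pursues the same goal when the data arrive as a stream, most often by keeping a replay buffer. In both settings the learner may not know which task produced which example. Datasets are merged from unrecorded sources, and streams change without announcing it \citep{aljundi}.

\citet{banayee} computed the exact error of the minimum-norm linear model trained on such pooled data, with and without replay. Their formulas contain an interference term proportional to the squared distances between the task vectors. Their experiments point to a remedy, namely one head per task. That remedy uses task labels, and their theory assumes that all tasks have the same standard Gaussian features. This leaves a basic question. When tasks differ in both their inputs and their targets, can an efficient learner undo the interference from the pooled data alone?

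With identical standard Gaussian features this is the problem of learning mixtures of linear regressions, which a long line of work has brought down to polynomial time \citep{cls,dk20,dk25,cao}. The version with a different unknown covariance for each task was studied by \citet{liliang}, whose algorithm is exponential in the number of tasks $T$. To our knowledge, neither a subexponential algorithm nor a superpolynomial computational lower bound was known for it. We give both, allowing each task its own noise level. Our contributions are the following.

\begin{itemize}
\item We give a quasi-polynomial algorithm. It returns at most $T$ heads, and every task of weight at least $\alpha$ has a head whose excess risk is of the order of that task's noise variance. The running time is $p^{O(\log(2/\alpha))}$ up to polynomial factors (Theorem~\ref{thm:upper}).

\item We show that the exponent is optimal for statistical query algorithms up to a factor $(\log\log T)^2$ (Theorem~\ref{thm:sq}). An almost noiseless task can be hidden behind polynomially many other tasks whose covariances are all within $o(1)$ of the identity. For estimating the pooled distribution, we give a reduction from noisy sparse parities that applies to all algorithms (Theorem~\ref{thm:parity}).

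\item We show that covariate shift is the cause. The same guarantee takes polynomial time if the covariances are equal, or if the replay buffer keeps each example together with its neighbor in the stream (Theorem~\ref{thm:pairs}). This part adapts known techniques and serves as the baseline for the first two.
\end{itemize}

\section{Related Work}

\paragraph{Multi-Task Learning without Task Labels}
For standard Gaussian features, \citet{cls} obtained subexponential time and \citet{dk20} quasi-polynomial time. \citet{dk25} obtained polynomial-time density estimation at constant noise, building on the implicit moment method of \citet{liuli}. \citet{cao} handle every common noise level and recover noiseless tasks exactly in polynomial time. These methods subtract the known feature covariance to expose a low-rank moment tensor, which is not possible when the covariance depends on the hidden task.

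Task-dependent covariances are allowed by \citet{liliang}, for separated noiseless tasks. One can also treat all tasks but one as outliers. This takes time $p^{\poly(1/\alpha)}$ \citep{kkk,ry}, and with arbitrary outliers such an exponent is necessary for statistical query algorithms \citep{dkpps}. Other work assumes batches of about $\sqrt T$ examples known to share a task \citep{kong,jain}.

Our algorithm borrows three ideas. Descent on the residual goes back to \citet{liliang} and \citet{cls}, and a Gaussian weight is also used by \citet{cao}. Sum-of-squares bounds on Gaussian moments come from \citet{hl} and \citet{kss}. Rounding by random contractions follows \citet{bks}.

\paragraph{Continual Learning}
Forgetting in linear models was analyzed by \citet{evron} and \citet{lin}, and the effect of replay by \citet{banayee} and \citet{mahdaviyeh}. These works study fixed update rules for a single head. \citet{cpp} prove memory lower bounds for general learners. We study the computation needed to recover the tasks from a buffer.

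\paragraph{Hardness of Gaussian Mixtures}
Our pooled distribution is a mixture of \emph{centered} Gaussians. The standard hard instances for Gaussian mixtures place different means along a hidden direction \citep{dks,brst}. Centered mixtures cannot imitate a Gaussian in this way, because any variation in the covariance raises the fourth moment. Indeed, separated centered mixtures can be clustered in time $f(T)\poly(p)$ when the weights are comparable \citep{abbks}. Our construction imitates a fixed non-Gaussian mixture instead. It is a statement about the cone generated by powers of quadratic forms, an object studied by \citet{reznick}.

\section{Theoretical Results on MTL under Covariate Shift}

\subsection{Problem Formulation}

\paragraph{Data Model.}
There are at most $T$ tasks, and the dimension is $p\ge2$. Task $t$ has a weight $\pi_t$, a vector $w_t^*\in\R^p$ with $\|w_t^*\|\le R$, a noise level $\sigma_t\ge0$, and a covariance $\kappa^{-1}I\preceq\Sigma_t\preceq\kappa I$. An example is generated by drawing $t\sim\pi$ and then, independently,
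\begin{equation}
x\sim\cN(0,\Sigma_t),\qquad z\sim\cN(0,\sigma_t^2),\qquad\text{and setting } y=x^\top w_t^*+z .
\end{equation}
The learner sees $(x,y)$ but not $t$. It knows the bounds $T$, $R\ge2$ and $\kappa$. We call the law of $(x,y)$ the \emph{pooled distribution}. The model of \citet{banayee} has $\Sigma_t=I$ and $\sigma_t=\sigma$.

\paragraph{Multi-Head Generalization Error.}
The learner returns a set $W\subset\R^p$ of heads. The excess risk of the best head on task $t$ is
\[
\cL_t(W)=\min_{v\in W}\,(v-w_t^*)^\top\Sigma_t(v-w_t^*).
\]
Given $\alpha\in(0,1]$ and $\epsilon,\delta\in(0,1/2)$, the goal is to ensure, with probability at least $1-\delta$, that
\begin{equation}\label{eq:goal}
|W|\le T\qquad\text{and}\qquad \cL_t(W)\le C\sigma_t^2+\epsilon\quad\text{for every $t$ with }\pi_t\ge\alpha .
\end{equation}
Here $C$ depends only on $\kappa$. Running times count arithmetic operations.

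\paragraph{Statistical Queries.}
A statistical query (SQ) algorithm chooses functions $f:\R^{p+1}\to[-1,1]$ adaptively. For each one it receives $\E f(x,y)$ up to an adversarial error bounded by a given tolerance \citep{kearns}. This model covers moment methods and gradient methods that tolerate sampling error.

\subsection{Main Results on Multi-Task Learning}

\begin{theorem}\label{thm:upper}
For every $\kappa\ge1$ there are a constant $C$ and an algorithm that achieves \eqref{eq:goal} with sample size and running time at most
\[
p^{\,C\log(2/\alpha)}\cdot\poly\bigl(T,\log(R/\epsilon),\log(1/\delta)\bigr).
\]
This remains true if $\Sigma_t$ is redrawn for each example from an arbitrary task-specific distribution on $\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$.
\end{theorem}

The last sentence covers non-Gaussian features, such as independent coordinates with different kurtoses. For the lower bounds, let $c>0$ be a sufficiently small absolute constant, and take an integer $k$ with
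\begin{equation}\label{eq:range}
k\ge10,\qquad k\log^2k\le c\log p,\qquad\text{and put }\ \eta=p^{-1/(4k)} .
\end{equation}
Call an instance \emph{weakly shifted} if it has at most $p^3$ tasks, and every task satisfies $\pi_t\ge p^{-4}$ and $\|\Sigma_t-I\|_F\le\eta$.

\begin{theorem}\label{thm:sq}
Assume \eqref{eq:range} and let $\sigma\in[1/p,1/2]$. There is a distribution over weakly shifted instances with the following properties.
\begin{enumerate}
\item[(i)] Task 1 has $\sigma_1=\sigma$ and $\|w_1^*\|^2=1-\sigma^2$. Every other task has $\|w_t^*\|\le2\eta$ and $|\sigma_t^2-1|\le\eta$.
\item[(ii)] If an SQ algorithm makes at most $p^{k/5}$ queries of tolerance $p^{-k/5}$ and returns at most $p^k$ heads, then the probability that some head is within distance $1/4$ of $w_1^*$ is at most $5/p$.
\end{enumerate}
\end{theorem}

In the \emph{noisy $k$-sparse parity problem} one sees pairs $(s,b)$ with $s$ uniform on $\{\pm1\}^p$. Either $b$ is an independent uniform sign, or $b$ equals $\prod_{i\in U}s_i$ flipped with probability $1/4$, for an unknown set $U$ of size $k$. One must decide which. The best known algorithms take time $p^{\Theta(k)}$ \citep{valiant}, and this is widely conjectured to be necessary.

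\begin{theorem}\label{thm:parity}
Assume \eqref{eq:range} with $k$ even. Suppose that an algorithm runs in time $n\le p^{k/2}$ and outputs a density that can be evaluated in time $n$. Suppose that on every weakly shifted instance with all $\sigma_t=1$, this density is within total variation $p^{-4}$ of the pooled distribution with probability $9/10$. Then noisy $k$-sparse parity can be solved with success probability $2/3$ in time $n\,p^{O(1)}$.
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The theorems lead to four observations.

\begin{enumerate}
\item \textbf{Interference can be removed.} The bound \eqref{eq:goal} does not involve the distances between tasks, or the noise of the other tasks. Noiseless tasks are recovered to any accuracy, however similar or conflicting they are. For weights at least $1/\poly(T)$, this replaces the exponential dependence on $T$ in \citet{liliang} by $p^{O(\log T)}$.

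\item \textbf{The cost is quasi-polynomial.} Take $k$ of order $\log p/(\log\log p)^2$ and $T=p^3$. Then Theorem~\ref{thm:sq} gives the lower bound $p^{\Omega(\log T/(\log\log T)^2)}$ on instances that Theorem~\ref{thm:upper} solves in time $p^{O(\log T)}$. The obstacle is computational, since polynomially many examples suffice for \eqref{eq:goal} when time is unlimited (see the remark after Lemma~\ref{lem:search}).

\item \textbf{A vanishing shift is enough.} With $k$ a large constant, covariances within $p^{-1/(4k)}$ of the identity already force cost $p^{k/5}$. With equal covariances, one fixed polynomial suffices (Theorem~\ref{thm:pairs}). Likewise, under the parity conjecture, Theorem~\ref{thm:parity} shows that the polynomial-time density estimation of \citet{dk25} and \citet{cao} has no counterpart with evaluable output under covariate shift.

\item \textbf{Centered Gaussians can hide one another.} Mixing the covariances
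\[
I+\tfrac12\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}
\]
over a uniform angle $\phi$ gives the same distribution as mixing $(1+\tfrac12\cos\phi)I$. Indeed, at every vector the two quadratic forms have the same law. So correlations can be traded for fluctuations of the variance. Lemma~\ref{lem:three} is a quantitative trade of this kind, which replaces any small interaction among three directions by interactions among two. Applied recursively, it erases the trace of the hidden task on every set of $k$ features, up to an error of order $p^{-k}$.
\end{enumerate}

\section{Theoretical Results on CL under Covariate Shift}

A replay learner that keeps a uniform sample of a long stream, and discards its order, holds examples from the pooled distribution. Theorem~\ref{thm:upper} applies to such a buffer, and so do the lower bounds. However, neighboring examples in a stream usually come from the same task, and keeping this information changes the complexity.

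\paragraph{Replay of Pairs.}
A \emph{companion} of an example from task $t$ is an independent unlabeled vector $x'\sim\cN(0,\Sigma_t)$. If all covariances are equal, the features of any other example serve as a companion.

\begin{theorem}\label{thm:pairs}
Fix $\kappa\ge1$. If every example comes with a companion, then \eqref{eq:goal} can be achieved with sample size and running time at most
\[
m=\poly\bigl(p,T,1/\alpha,\log(R/\epsilon),\log(1/\delta)\bigr).
\]
In particular, this holds for pooled data without covariate shift.
\end{theorem}

Now consider a stream of $2n$ independent examples whose sequence of tasks is arbitrary but fixed in advance. Group the stream into $n$ consecutive pairs. Let $\pi_t$ be the fraction of pairs that start with task $t$, and call a pair \emph{broken} if its two tasks differ. The learner keeps a uniformly random set of $m$ pairs by reservoir sampling.

\begin{corollary}\label{cor:replay}
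If $n\ge m^2/\delta$ and at most $\delta n/m$ pairs are broken, then the learner achieves \eqref{eq:goal} from its buffer in polynomial time, with probability at least $1-3\delta$.
\end{corollary}

Since excess risks are nonnegative, the forgetting on each task of weight at least $\alpha$ is also at most $C\sigma_t^2+\epsilon$. The learner needs no task boundaries, and the task may change after every pair.

\section{Conclusion}

We determined, up to a factor $(\log\log T)^2$ in the exponent, the statistical query complexity of separating linear tasks from pooled data under covariate shift. It is quasi-polynomial, and an arbitrarily small shift already rules out polynomial complexity. For replay, the results give a computational reason to store neighboring examples together. Appendix~\ref{app:limits} states what remains open.

{\small
\begin{thebibliography}{99}
\bibitem[Aljundi et~al.(2019)]{aljundi} R.~Aljundi, K.~Kelchtermans, T.~Tuytelaars. Task-free continual learning. \emph{CVPR}, 2019.
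\bibitem[Anderson et~al.(2024)]{abbks} P.~Anderson, M.~Bafna, R.-D.~Buhai, P.~Kothari, D.~Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. Preprint, 2024.
\bibitem[Banayeeanzade et~al.(2025)]{banayee} A.~Banayeeanzade, M.~Soltanolkotabi, M.~Rostami. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. \emph{TMLR}, 2025.
\bibitem[Barak et~al.(2015)]{bks} B.~Barak, J.~Kelner, D.~Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. \emph{STOC}, 2015.
\bibitem[Bruna et~al.(2021)]{brst} J.~Bruna, O.~Regev, M.~J.~Song, Y.~Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[Cao et~al.(2026)]{cao} Y.~Cao, H.~Qi, H.~Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
\bibitem[Chen et~al.(2020)]{cls} S.~Chen, J.~Li, Z.~Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. \emph{STOC}, 2020.
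\bibitem[Chen et~al.(2022)]{cpp} X.~Chen, C.~Papadimitriou, B.~Peng. Memory bounds for continual learning. \emph{FOCS}, 2022.
\bibitem[Diakonikolas and Kane(2020)]{dk20} I.~Diakonikolas, D.~Kane. Small covers for near-zero sets of polynomials and learning latent variable models. \emph{FOCS}, 2020.
\bibitem[Diakonikolas and Kane(2025)]{dk25} I.~Diakonikolas, D.~Kane. Implicit high-order moment tensor estimation and learning latent variable models. \emph{FOCS}, 2025.
\bibitem[Diakonikolas et~al.(2017)]{dks} I.~Diakonikolas, D.~Kane, A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[Diakonikolas et~al.(2021)]{dkpps} I.~Diakonikolas, D.~Kane, A.~Pensia, T.~Pittas, A.~Stewart. Statistical query lower bounds for list-decodable linear regression. \emph{NeurIPS}, 2021.
\bibitem[Evron et~al.(2022)]{evron} I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, D.~Soudry. How catastrophic can catastrophic forgetting be in linear regression? \emph{COLT}, 2022.
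\bibitem[Hopkins and Li(2018)]{hl} S.~Hopkins, J.~Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem[Jain et~al.(2023)]{jain} A.~Jain, R.~Sen, W.~Kong, A.~Das, A.~Orlitsky. Linear regression using heterogeneous data batches. Preprint, 2023.
\bibitem[Karmalkar et~al.(2019)]{kkk} S.~Karmalkar, A.~Klivans, P.~Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
\bibitem[Kearns(1998)]{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J.~ACM}, 1998.
\bibitem[Kong et~al.(2020)]{kong} W.~Kong, R.~Somani, Z.~Song, S.~Kakade, S.~Oh. Meta-learning for mixed linear regression. \emph{ICML}, 2020.
\bibitem[Kothari et~al.(2018)]{kss} P.~Kothari, J.~Steinhardt, D.~Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem[Li and Liang(2018)]{liliang} Y.~Li, Y.~Liang. Learning mixtures of linear regressions with nearly optimal complexity. \emph{COLT}, 2018.
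\bibitem[Lin et~al.(2023)]{lin} S.~Lin, P.~Ju, Y.~Liang, N.~Shroff. Theory on forgetting and generalization of continual learning. \emph{ICML}, 2023.
\bibitem[Liu and Li(2022)]{liuli} A.~Liu, J.~Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\bibitem[Mahdaviyeh et~al.(2025)]{mahdaviyeh} Y.~Mahdaviyeh, J.~Lucas, M.~Ren, A.~Tolias, R.~Zemel, T.~Pitassi. Replay can provably increase forgetting. \emph{CoLLAs}, 2025.
\bibitem[Raghavendra and Yau(2020)]{ry} P.~Raghavendra, M.~Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.
\bibitem[Reznick(2011)]{reznick} B.~Reznick. Blenders. In \emph{Notions of Positivity and the Geometry of Polynomials}, Birkh\"auser, 2011.
\bibitem[Valiant(2015)]{valiant} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J.~ACM}, 2015.
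\end{thebibliography}}

\appendix
\section{Proof of Theorems}\label{app:proofs}

\subsection{Useful Lemmas for the Algorithms}

\paragraph{Notations.}
For the algorithms we divide $x$ by $\sqrt\kappa$ and multiply $w_t^*$ and $R$ by $\sqrt\kappa$. Then $\mu I\preceq\Sigma_t\preceq I$ with $\mu=\kappa^{-2}$, and $\cL_t(W)\le\min_{v\in W}\|v-w_t^*\|^2$. Constants may depend on $\mu$. Tensors carry the Euclidean norm.

Given a center $v\in\R^p$ and a scale $r>0$, put $h^2=\mu r^2/32$ and
\[
\psi=e^{-(y-v^\top x)^2/(2h^2)},\quad \Delta_t=w_t^*-v,\quad s_t^2=\Delta_t^\top\Sigma_t\Delta_t+\sigma_t^2+h^2,\quad c_t=\frac{\Sigma_t\Delta_t}{s_t},\quad q_t=\frac{\pi_th}{s_t}.
\]
Thus $\|c_t\|\le1$ and $\sum_tq_t\le1$. Task $t$ is \emph{active} if $\pi_t\ge\alpha$, $\sigma_t\le h$ and $r/2\le\|\Delta_t\|\le r$. For an active task let $u_t=\Delta_t/\|\Delta_t\|$.

\begin{lemma}\label{lem:window}
For task $t$, the law of $x$ weighted by $\psi$ is $h/s_t$ times $\cN(0,\Sigma_t-c_tc_t^\top)$. If $t$ is active, then
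\[
q_t\ge\alpha\sqrt\mu/8,\qquad u_t^\top(\Sigma_t-c_tc_t^\top)u_t\le\mu/4,\qquad\langle c_t,u_t\rangle\ge\mu/3 .
\]
\end{lemma}

\begin{proof}
Let $e=y-v^\top x+hg$ with $g$ an independent standard normal. Then $\psi/(\sqrt{2\pi}h)$ is the density of $e$ at $0$ given $(x,y)$. Also $e\sim\cN(0,s_t^2)$ and $\E[ex]=\Sigma_t\Delta_t$. Conditioning on $e=0$ gives the first claim.

For an active task $s_t^2\le2r^2$. This gives the bound on $q_t$, and also $\langle c_t,u_t\rangle\ge\mu\|\Delta_t\|/s_t\ge\mu/3$. With $a=\Delta_t^\top\Sigma_t\Delta_t$, the remaining quantity is
\[
\frac{a-a^2/s_t^2}{\|\Delta_t\|^2}\le\frac{\sigma_t^2+h^2}{\|\Delta_t\|^2}\le\frac\mu4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Given $V\in(\R^p)^{\otimes d}$, draw independent standard Gaussian vectors $g_i$ and a uniform $j\in\{0,\dots,d-1\}$. Contract the first $j$ modes to get $V_j=V(g_1,\dots,g_j,\cdot)$, and reshape $V_j$ along its first mode into a matrix $Y$ with $p$ rows. Let $e$ be a unit eigenvector of $YY^\top$, chosen with probability proportional to its eigenvalue and given a random sign.

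For every $\beta\in(0,1)$ there is $\beta'>0$ such that, for every unit vector $u$ with $|\langle V,u^{\otimes d}\rangle|\ge\beta^d\|V\|>0$,
\[
\Pr\bigl(\langle e,u\rangle\ge\beta'\bigr)\ge(\beta')^d .
\]
\end{lemma}

\begin{proof}
Let $B=4/\beta$ and $\varrho_j=|\langle V_j,u^{\otimes(d-j)}\rangle|/\|V_j\|$. Call a nonzero $V_j$ \emph{ready} if $\|V_j(u,\cdot)\|\ge\|V_j\|/B$. A ready tensor gives $\E\langle e,u\rangle^2\ge B^{-2}$, so $\langle e,u\rangle\ge1/(2B)$ with probability at least $1/(4B^2)$.

Suppose that $V_j$ is not ready and $\varrho_j>0$. Write $g_{j+1}=su+g'$ with $g'\perp u$, and consider three events:
\[
s\in[B,2B],\qquad V_j(g',u,\dots,u)\,V_j(u,\dots,u)\ge0,\qquad\|V_j(g',\cdot)\|\le2\|V_j\| .
\]
The second has probability at least $1/2$ by symmetry, and the third at least $3/4$ by Markov's inequality. Both are independent of the first. So all three hold with probability at least a constant $b(\beta)>0$. In that case the numerator of $\varrho_j$ grows by a factor at least $B$, and the denominator by a factor at most $4$. Hence $\varrho_{j+1}\ge\varrho_j/\beta$.

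After $d-1$ such steps $\varrho_{d-1}\ge\beta$, so the vector $V_{d-1}$ is ready. Therefore some $V_j$ is ready with probability at least $b^{d-1}$, and we select it with probability $1/d$.
\end{proof}

\begin{lemma}\label{lem:search}
Fix $\beta\in(0,1)$. Suppose that a procedure, given $(v,r)$ and fresh examples, returns a unit tensor $V$ of order $d$. Suppose that for each active task,
\[
\Pr\bigl(|\langle V,u_t^{\otimes d}\rangle|\ge\beta^d\bigr)\ge\zeta .
\]
Then \eqref{eq:goal} can be achieved with $\poly(p,T,2^d,1/\zeta,1/\alpha,\log(R/\epsilon),\log(1/\delta))$ calls to this procedure, calls to Lemma~\ref{lem:round}, further examples and further operations.
\end{lemma}

\begin{proof}
\textbf{One step.} With probability $1/2$ return $v$. Otherwise round $V$ to $e$ and return $v+\beta're/2$. If $t$ is active and $\langle e,u_t\rangle\ge\beta'$, the new squared distance to $w_t^*$ is at most $r^2(1-\beta'^2/4)$. If $\|\Delta_t\|<r/2$, then $v$ itself is close enough. So there is a constant $c_0\in(0,1/2]$ with the following property. Whenever $\pi_t\ge\alpha$, $\sigma_t\le c_0r$ and $\|\Delta_t\|\le r$, the step lands within $(1-c_0)r$ of $w_t^*$ with probability at least $\zeta'=\zeta(\beta')^d/2$.

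\textbf{A test.} At scale $r$ let $\omega^2=\log(8/\alpha)/r^2$, and consider
\[
\E\cos\bigl(\omega(y-v^\top x)\bigr)=\sum_t\pi_t\exp\bigl(-\omega^2(\Delta_t^\top\Sigma_t\Delta_t+\sigma_t^2)/2\bigr).
\]
This is at least $\alpha^2/8$ if some task has $\pi_t\ge\alpha$, $\sigma_t\le r$ and $\|\Delta_t\|\le r$. It is at most $\alpha^2/64$ if $\|\Delta_t\|>Ar$ for all $t$, where $A=2/\sqrt\mu$. We estimate it to within $\alpha^2/32$ and accept $v$ if the estimate is at least $\alpha^2/16$. By Hoeffding's inequality, $O(\alpha^{-4}\log(n/\delta'))$ fresh examples serve $n$ candidates with failure probability $\delta'$.

\textbf{Halving the radius.} Let $R_i=2^{-i}R$. Choose a constant $J$ with $(2A+1)(1-c_0)^J\le1/2$, and put $c_1=2c_0(1-c_0)^J$. We build sets $W_i$ of size at most $T$ such that
\begin{enumerate}
\item[(a)] every point of $W_i$ is within $R_i$ of some task vector;
\item[(b)] every task with $\pi_t\ge\alpha$ and $\sigma_t\le c_1R_i$ has a point of $W_i$ within $R_i$.
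\end{enumerate}
Start from $W_0=\{0\}$. From each point of $W_i$, run $J$ consecutive steps at scales $R_i,(1-c_0)R_i,\dots$. Repeat this independently $\lceil(\zeta')^{-J}\log(T/\delta')\rceil$ times. Put $r=(1-c_0)^JR_i$. With probability $1-\delta'$, every task required by (b) at level $i+1$ has an endpoint within $r$.

Test all endpoints at scale $r$. Let $W_{i+1}$ be a maximal set of accepted points with pairwise distances above $2Ar$. Each accepted point is within $Ar$ of a task vector, so $|W_{i+1}|\le T$ and (a) holds. Maximality gives (b), because $(2A+1)r\le R_{i+1}$. We stop when $R_i\le\sqrt\epsilon/3$, and take $\delta'$ to be $\delta/2$ divided by the number of levels.

\textbf{Merging the levels.} Go through the sets from the finest to the coarsest. Keep $v\in W_i$ if it is farther than $2R_i$ from every point kept so far. By (a), the kept points have disjoint balls around them that each contain a task vector. So at most $T$ points are kept.

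For a task with $\pi_t\ge\alpha$, take the finest level $i$ with $\sigma_t\le c_1R_i$, or $i=0$ if there is none. Some kept point is within $3R_i\le\max(\sqrt\epsilon,\,6\sigma_t/c_1)$ of $w_t^*$. This proves \eqref{eq:goal}.
\end{proof}

With unlimited time one can replace the endpoints by an $r$-net of the ball of radius $R$. The net has logarithmic size $O(p\log(3R/r))$, so the tests then achieve \eqref{eq:goal} with polynomially many examples.

\subsection{Useful Lemmas for the Lower Bounds}

\paragraph{Notations.}
Assume \eqref{eq:range} and set
\[
N=4k^2,\qquad M=2N+1,\qquad\theta=M^{-60},\qquad K=13/\theta,\qquad D=2\lceil\log_2k\rceil .
\]
Then $\eta^N=p^{-k}$. Because $c$ is small, $p$ is large and $\eta\le1/10$. For the same reason, each factor $e^{O(\log^2k)}$ below, such as $M^8$, $18^D$ or $K^D$, is at most $p^{1/(100k)}$. Each factor $e^{O(k\log k)}$, and also $(\log p)^k$, is at most $p^{1/100}$.

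For a polynomial $F$, let $|F|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. It does not increase when variables are replaced by linear forms of norm one. We use polynomials $F=\sum_{n=0}^NF_n$, with $F_n$ homogeneous of degree $2n$. Such an $F$ is \emph{$(\lambda,\rho)$-bounded} if $|F_n|\le\lambda\rho^n$ for all $n$. For a quadratic form $Q$, put
\[
\Gamma(Q)=\sum_{n=0}^NQ^n .
\]

We identify measures with their densities relative to the standard Gaussian measure $\gamma$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to $\gamma$. For $Q(\xi)=\xi^\top A\xi$ with $A$ symmetric, $L_Q$ is the density of $\cN(0,I+A)$. Note that $\|A\|_F\le|Q|$. Finally, $H$ is the linear map that sends a monomial $\prod_i\xi_i^{n_i}$ of degree $2n$ to $\prod_i\mathrm{He}_{n_i}/(2^nn!)$, where $\mathrm{He}_j$ is the monic Hermite polynomial.

\begin{lemma}\label{lem:hermite}
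If $|Q|\le\eta$, then $\|L_Q-H(\Gamma(Q))\|_2\le p^{-k}$.
\end{lemma}

\begin{proof}
Since $\sqrt{(2n)!}\le2^nn!$, we have $\|H(Q^n)\|_2\le|Q|^n$. So $\sum_{n\ge0}H(Q^n)$ converges in $L^2$. Its inner product with the function $z\mapsto e^{\xi^\top z-\|\xi\|^2/2}$ is $e^{Q(\xi)/2}$. The same is true of $L_Q$, so the two are equal. The tail has norm at most $\sum_{n>N}\eta^n\le\eta^N$.
\end{proof}

\begin{lemma}\label{lem:quad}
There is a probability measure $\nu$ on $M$ points of $[-1,1]$, each of mass at least $M^{-2}$, that agrees with the uniform distribution on polynomials of degree at most $4N$. For $0\le j\le2N$ there is a function $h_j$ with $|h_j|\le M^{2j+2}$ on $[-1,1]$ and
\[
\E_{b\sim\nu}[h_j(b)\,b^i]=\mathbf 1\{i=j\}\qquad(0\le i\le2N).
\]
\end{lemma}

\begin{proof}
Take Gauss--Legendre quadrature, which is exact up to degree $2M-1$. The mass of a node $b$ is $1/\sum_{l<M}(2l+1)P_l(b)^2$, where the Legendre polynomials satisfy $|P_l|\le1$ on $[-1,1]$. Put
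\[
h_j(b)=\sum_{l<M}(2l+1)\frac{P_l^{(j)}(0)}{j!}P_l(b).
\]
Orthogonality gives the identity. Markov's inequality for derivatives of polynomials gives $|P_l^{(j)}(0)|\le M^{2j}$.
\end{proof}

The next lemma is the core of the construction. It says that, modulo polynomials in two variables, every polynomial in three variables is a \emph{positive} combination of the $\Gamma(Q)$.

\begin{lemma}\label{lem:three}
Let $F(u_1,u_2,u_3)$ be $(\lambda,\rho)$-bounded. There are $3M^4$ quadratic forms $Q$ with $|Q|\le K\rho$, and weights $m_Q\ge\lambda M^{-8}/2$, such that
\[
F=\sum_Qm_Q\Gamma(Q)+F^{12}(u_1,u_2)+F^{13}(u_1,u_3)+F^{23}(u_2,u_3),
\]
where each $F^{ij}$ is $(6\lambda,K\rho)$-bounded.
\end{lemma}

\begin{proof}
By rescaling $F$ and the variables, assume $\lambda=1$ and $\rho=\theta$. Call a monomial \emph{mixed} if $u_1u_2u_3$ divides it. Draw $\tau,a,a',b$ independently from $\nu$, and define
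\[
\ell=u_1+au_2,\qquad Q^{(3)}=\tau\bigl[\ell^2-(b\ell-\theta a'u_3)^2\bigr].
\]
Define $Q^{(1)}$ and $Q^{(2)}$ by permuting the variables cyclically. These forms have norm at most $4+9=13$, and this would hold even with $\theta=1$. With $f_n(b)=(1-b^2)^n$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
(Q^{(3)})^n=\tau^n\sum_{j=0}^{2n}\frac{f_n^{(j)}(b)}{j!}\,(-\theta a'u_3)^j\,\ell^{2n-j}.
\end{equation}

\textbf{The mean has very small mixed terms.} The polynomial $f_n$ vanishes to order $n$ at $\pm1$. Hence for $1\le j\le n$,
\[
\E f_n^{(j)}(b)=\tfrac12\bigl[f_n^{(j-1)}(1)-f_n^{(j-1)}(-1)\bigr]=0 .
\]
So every monomial of $\E(Q^{(3)})^n$ that contains $u_3$ carries a factor $\theta^{n+1}$. These monomials have total norm at most $(13\theta)^n$. Let $E$ be the mixed part of $F-\sum_{l=1}^3\E\Gamma(Q^{(l)})$. Then $E_0=E_1=0$ and
\begin{equation}\label{eq:defect}
|E_n|\le4(13\theta)^n .
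\end{equation}

\textbf{Reweighting produces any mixed monomial.} A mixed monomial of degree $2n$ has $n\ge2$, and one of its exponents is at most $2n/3$. By symmetry, let it be $u_1^{2n-i-j}u_2^iu_3^j$ with $j\le2n/3$. By \eqref{eq:taylor} and Lemma~\ref{lem:quad},
\[
\E\bigl[h_n(\tau)\,h_i(a)\,h_j(a')\,h_{2n-j}(b)\,\Gamma(Q^{(3)})\bigr]
=(-1)^{n+j}\,\theta^j\binom{2n}{j}\binom{2n-j}{i}\,u_1^{2n-i-j}u_2^iu_3^j .
\]
The product of the four functions is at most $M^{10n+8}\le M^{14n}$ in absolute value. Take linear combinations over the monomials of $E$. This gives functions $\chi_1,\chi_2,\chi_3$ of $(\tau,a,a',b)$ with $\sum_l\E[\chi_l\Gamma(Q^{(l)})]=E$. By \eqref{eq:defect},
\[
\sup|\chi_l|\le\sum_{n\ge2}4(13\theta)^n\,\theta^{-2n/3}M^{14n}=4\sum_{n\ge2}(13M^{-6})^n\le\tfrac12 .
\]

Therefore $\sum_l\E[(1+\chi_l)\Gamma(Q^{(l)})]$ has the same mixed part as $F$. It is a combination of $3M^4$ terms, with weights at least $M^{-8}/2$ and total weight at most $9/2$. Its difference from $F$ has no mixed monomial and is $(6,13)$-bounded. Split that difference among the three pairs of variables.
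\end{proof}

From now on $\lambda=p^{-3.2}$ and $\rho=p^{-1/(3k)}$. For a nonempty set $S$ of coordinates, let $\ell_S=|S|^{-1}\sum_{i\in S}\xi_i$. A \emph{term} is a polynomial $F(\ell_S,\ell_{S'})$, where $S$ and $S'$ are disjoint nonempty sets of size at most $k$, and the bivariate polynomial $F$ is $(\lambda,\rho)$-bounded.

\begin{lemma}\label{lem:absorb}
Let $p'\in\{p,p+1\}$. There is an explicit mixture $P_0$ of centered Gaussians on $\R^{p'}$, giving weight at least $1/2$ to $\cN(0,I)$, with the following property. For every sum $F$ of at most $p^{1.1}$ terms, there is a positive measure $P=\sum_Qm_QL_Q$ of total mass $1+F(0)$ such that
\[
\|P-P_0-H(F)\|_1\le3p^{-k}.
\]
Both $P$ and $P_0$ have fewer than $p^3$ components, each with $m_Q\ge p^{-4}$ and $|Q|\le\eta$.
\end{lemma}

\begin{proof}
Give weight $1/2$ to $Q=0$. For each pair $i<j$, give total weight $\omega=1/(p'(p'-1))$ to the random form
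\[
Q_{ij}=\tfrac\eta4\,\tau(\xi_i+a\xi_j)^2,\qquad\tau,a\sim\nu\text{ independent}.
\]
This defines $P_0$, which does not depend on $F$.

\textbf{Reduction to pairs of coordinates.} Take a term with $|S|\ge|S'|$ and $|S|\ge2$. Split $S$ as evenly as possible into $S_1$ and $S_2$. Then $\ell_S$ is a convex combination of $\ell_{S_1}$ and $\ell_{S_2}$. So the term is a polynomial in $(\ell_{S_1},\ell_{S_2},\ell_{S'})$ with the same bounds. Lemma~\ref{lem:three} writes it as a positive combination of $\Gamma(Q)$'s plus three bivariate polynomials, attached to $(S_1,S_2)$, $(S_1,S')$ and $(S_2,S')$.

Recurse until both sets are singletons. If the larger set has size at most $2^l$, then two levels later it has size at most $2^{l-1}$. So the depth is at most $D$. Each level multiplies the two bounds by $6$ and $K$. We obtain
\[
F=\sum_Qm_Q\Gamma(Q)+\sum_{i<j}F^{ij}(\xi_i,\xi_j).
\]
There are at most $3^{D+1}M^4p^{1.1}$ forms, each with $|Q|\le K^D\rho\le\eta$ and $m_Q\ge\lambda M^{-8}/2\ge p^{-4}$. Each $F^{ij}$ is $(18^Dp^{1.1}\lambda,\,K^D\rho)$-bounded.

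\textbf{Absorbing the pairs.} For $0\le l\le2n$,
\[
\E[h_n(\tau)h_l(a)\Gamma(Q_{ij})]=\Bigl(\frac\eta4\Bigr)^n\binom{2n}{l}\xi_i^{2n-l}\xi_j^l .
\]
Hence $F^{ij}=\omega\,\E[\chi_{ij}\Gamma(Q_{ij})]$ for a function $\chi_{ij}(\tau,a)$ with
\[
\sup|\chi_{ij}|\le\frac{18^Dp^{1.1}\lambda M^4}{\omega}\sum_{n\ge0}\Bigl(\frac{4M^6K^D\rho}{\eta}\Bigr)^n\le4\cdot18^DM^4p^{-0.1}\le\tfrac12 .
\]
Here we used $\rho/\eta=p^{-1/(12k)}$ and $1/\omega\le2p^2$.

Form $P$ from $P_0$ by multiplying the weights of the $Q_{ij}$ by $1+\chi_{ij}$ and adding the components found in the recursion. The bounds on the number and weights of the components follow. The weighted sum of the $\Gamma(Q)$ for $P$ equals that for $P_0$ plus $F$. Constant terms show that $P$ has mass $1+F(0)\le2$. Apply $H$ to this identity and use Lemma~\ref{lem:hermite} on every component of $P$ and $P_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

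\begin{proof}
We construct the procedure required by Lemma~\ref{lem:search}. Choose $d=O(\log(2/\alpha))$ such that
\[
\frac{\alpha\sqrt\mu}{8}\,(1-\mu/4)^d\ge5\vartheta,\qquad\text{where }\vartheta=(1-\mu/2)^d .
\]
Let $g\sim\cN(0,I)$ be independent of the example, and put $Z=g+\mathrm ix$. By Lemma~\ref{lem:window},
\begin{equation}\label{eq:moment}
\Phi(u):=\frac{\E[\psi\,(u^\top Z)^{2d}]}{(2d-1)!!}=\sum_tq_t\bigl(u^\top(I-\Sigma_t)u+\langle c_t,u\rangle^2\bigr)^d .
\end{equation}
Every summand is nonnegative. So the same lemma gives $\Phi(u_t)\ge5\vartheta$ for each active task.

\textbf{An upper bound of small trace.} For $a,b\ge0$,
\[
\bigl((1-\mu)a+b\bigr)^d\le\vartheta a^d+(2/\mu)^db^d ,
\]
as one sees from the cases $b\le\mu a/2$ and $b>\mu a/2$. A binary form that is nonnegative on the positive quadrant is a product of nonnegative quadratic forms and of linear forms with nonnegative coefficients. So the difference of the two sides becomes a sum of squares when $a=\|u\|^2$ and $b=\langle c_t,u\rangle^2$.

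Moreover, $Q_2^d-Q_1^d$ is a sum of squares whenever $Q_1$ and $Q_2-Q_1$ are positive semidefinite quadratic forms. We have $0\preceq I-\Sigma_t\preceq(1-\mu)I$. It follows that
\begin{equation}\label{eq:sos}
\vartheta\|u\|^{2d}+(u^{\otimes d})^\top X_*u^{\otimes d}-\Phi(u)\ \text{ is a sum of squares,}
\end{equation}
where $X_*=(2/\mu)^d\sum_tq_t\,c_t^{\otimes d}(c_t^{\otimes d})^\top$. This matrix is positive semidefinite, with trace at most $(2/\mu)^d$.

\textbf{The procedure.} Each entry of $\psi Z^{\otimes2d}/(2d-1)!!$ has second moment at most $4^d(2d)!/((2d-1)!!)^2\le2d\,4^d$. So the real part of an average over $p^{O(d)}$ examples estimates its mean to Euclidean error $\vartheta$, with probability at least $1/2$. Assume this event, and let $\widehat\Phi$ be the estimated polynomial. Then $\vartheta\|u\|^{2d}\pm(\widehat\Phi-\Phi)$ are sums of squares.

Find $X\succeq0$ with $\tr X\le(2/\mu)^d$ such that
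\[
2\vartheta\|u\|^{2d}+(u^{\otimes d})^\top Xu^{\otimes d}-\widehat\Phi(u)\ \text{ is a sum of squares.}
\]
This is a bounded semidefinite program of size $p^{O(d)}$, and it is feasible by \eqref{eq:sos}. It suffices to solve it up to an additive error $\vartheta$ on the unit sphere, which takes time $p^{O(d)}$. For each active task,
\[
(u_t^{\otimes d})^\top Xu_t^{\otimes d}\ge\Phi(u_t)-4\vartheta\ge\vartheta\ge2^{-d}.
\]
By the trace bound, some vector $V$ in an orthonormal eigenbasis of $X$ has $\langle V,u_t^{\otimes d}\rangle^2\ge(\mu/4)^d$. Return a uniformly random vector of that basis. Lemma~\ref{lem:search} applies with $\beta=\sqrt\mu/2$ and $\zeta=p^{-d}/2$, and gives the stated complexity.

If $\Sigma_t$ is random, include an expectation over $\Sigma_t$ in each sum over tasks. All the bounds above and in Lemma~\ref{lem:search} hold for each value of $\Sigma_t$, and $u_t$ does not depend on that value. Sums of squares of a given degree form a closed convex cone, so \eqref{eq:sos} is preserved.
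\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

\begin{proof}
\textbf{The hidden task.} Let $s=\lfloor p^{1/k}\rfloor$, and let $U$ be a uniformly random $s$-subset of $\{1,\dots,p\}$. Let $w_1^*$ equal $\bar w=\sqrt{(1-\sigma^2)/s}$ on $U$ and zero elsewhere. Put $\Sigma_1=I$, $\sigma_1=\sigma$ and $\pi_1=\lambda$. Treat $y$ as coordinate $p+1$. For $S\subseteq U$ define
\[
Q_S=2\bar w\,\xi_{p+1}\sum_{i\in S}\xi_i,\qquad L_S=L_{Q_S}.
\]
Then $L_U$ is the density of task 1, and $L_S=\E_\gamma[L_U\mid x_S,y]$. Mehler's formula gives $\|L_U\|_2^2=\sum_{n\ge0}(1-\sigma^2)^n=\sigma^{-2}$.

For $f\in L^2(\gamma)$, let $f^{=S}$ be the part of its Hermite expansion that involves exactly the feature coordinates in $S$, with any degree in $y$. These parts are orthogonal. For $S\subseteq U$, inclusion--exclusion gives $L_U^{=S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}L_{S'}$. Write $L_U=L^{\rm low}+L^{\rm high}$, where $L^{\rm low}$ collects the parts with $|S|\le k$.

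\textbf{The other tasks.} Define
\[
F=-\lambda\sum_{S\subseteq U,\ |S|\le k}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\Gamma(Q_{S'}).
\]
There are at most $(2s+1)^k\le3^kp\le p^{1.1}$ summands. Each is a term for the sets $S'$ and $\{p+1\}$, because $|Q_{S'}|\le2k/\sqrt s\le\rho$. (When $S'$ is empty the summand is constant, and any two singletons will do.) Also $F(0)=-\lambda$, and $\|H(F)+\lambda L^{\rm low}\|_1\le p^{-k}$ by Lemma~\ref{lem:hermite}.

Let $P$ be the measure given by Lemma~\ref{lem:absorb} with $p'=p+1$. Then $P_U=\lambda L_U+P$ is a probability measure, and
\begin{equation}\label{eq:hidden}
\|P_U-P_0-\lambda L^{\rm high}\|_1\le4p^{-k}.
\end{equation}
Each component of $P$ is a centered Gaussian on $(x,y)$ with covariance within $\eta$ of $I$ in Frobenius norm. Regressing $y$ on $x$ shows that it is a task with $\|\Sigma_t-I\|_F\le\eta$, $\|w_t^*\|\le2\eta$ and $|\sigma_t^2-1|\le\eta$. So the instance is weakly shifted and satisfies (i).

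\textbf{Queries reveal nothing.} Fix a query $f$. By the Cauchy--Schwarz inequality,
\[
\E_U\langle f,L^{\rm high}\rangle^2\le\sigma^{-2}\sum_{|S|>k}\Pr(S\subseteq U)\,\|f^{=S}\|_2^2\le p^2\Bigl(\frac sp\Bigr)^{k+1}\le p^{3-k}.
\]
By \eqref{eq:hidden} and Markov's inequality, $\E_{P_0}f$ is a valid answer except with probability $4p^{3-k+2k/5}$.

Fix the algorithm's randomness and run it on the answers $\E_{P_0}f$. Its queries and output are then independent of $U$. All the answers are valid for $P_U$ except with probability $4p^{3-2k/5}\le4/p$.

It remains to bound the chance that a fixed $v$ has $\|v-w_1^*\|\le1/4$. Let $S_v=\{i:v_i\ge\bar w/2\}$. Each coordinate in $S_v\triangle U$ contributes at least $3/(16s)$ to the squared distance. So closeness forces $|S_v\triangle U|\le s/3$, and hence $|S_v|\le2s$ and $|S_v\cap U|\ge2s/3$. This has probability at most $2^s(2s/p)^{2s/3}\le p^{-2k}$, because $4k\le s\le p^{1/10}$. A union bound over the heads gives total probability at most $4/p+p^{-k}\le5/p$.
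\end{proof}

\subsection{Proof of Theorem~\ref{thm:parity}}

\begin{proof}
Take $w_t^*=0$ and $\sigma_t=1$ for all tasks, so that only the law of $x$ matters. Let $U$ be a $k$-set, and put $\zeta=p^{-3.5}$. By polarization,
\[
F:=\zeta\,2^{k/2}(k/2)!\prod_{i\in U}\xi_i=\zeta\,\frac{2^{k/2}(k/2)!}{k!}\sum_{\emptyset\ne S\subseteq U}(-1)^{k-|S|}|S|^k\,\ell_S^k .
\]
Each coefficient is at most $\zeta k^k\le\lambda\rho^{k/2}$. So $F$ is a sum of at most $2^k$ terms, with $S'$ any singleton outside $U$. Lemma~\ref{lem:absorb} with $p'=p$ gives a weakly shifted instance $P$ with
\[
\Bigl\|P-P_0-\zeta\prod_{i\in U}x_i\Bigr\|_1\le3p^{-k}.
\]
The mixture $P_0$ is also a weakly shifted instance. The total variation distance between the two is at least $\frac12\zeta(2/\pi)^{k/2}-2p^{-k}\ge p^{-3.6}$.

Given parity examples, keep those with $b=1$. The vector $s$ is then uniform in the first case. In the second case it has density $1+\frac12\prod_{i\in U}s_i$ relative to the uniform law.

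Let $B=\log p$, and let $\bar x_i$ be $x_i$ clipped to $[-B,B]$. Given $s$, draw the $x_i$ independently with densities $1+s_i\bar x_i/B$ relative to $\gamma$. This amounts to giving a Gaussian variable a biased sign. The resulting $x$ has density $1$ in the first case and $1+\frac12B^{-k}\prod_{i\in U}\bar x_i$ in the second.

Now sample from $P_0$, but use such an $x$ for a portion $2\zeta B^k\le1/2$ of the weight on $\cN(0,I)$. The output has law $P_0$ in the first case. In the second case it has density $P_0+\zeta\prod_{i\in U}\bar x_i$. This is within total variation $2p^{-k}$ of $P$, because
\[
\Bigl\|\prod_{i\in U}\bar x_i-\prod_{i\in U}x_i\Bigr\|_1\le ke^{-B^2/2}\le p^{-k}.
\]

Append an independent $y\sim\cN(0,1)$ to each vector and run the algorithm. It reads at most $p^{k/2}$ examples, so the simulation changes its success probability by at most $2p^{-k/2}$. Let $\widehat P$ be its output, and regard $P_0$ as a law of $(x,y)$. Their total variation distance is $\E_{P_0}(1-\widehat P/P_0)_+$. We can estimate it to within $p^{-4}$ from $O(p^8)$ draws of $P_0$. It is at most $p^{-4}$ in the first case and at least $p^{-3.6}-p^{-4}$ in the second, so the estimate decides between them.
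\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairs} and Corollary~\ref{cor:replay}}

\begin{proof}[Proof of the theorem]
We again supply the procedure for Lemma~\ref{lem:search}, this time by the implicit projections of \citet{liuli} and \citet{dk25}. Put $Z=x'+\mathrm ix$. The companion cancels the unknown covariance, and Lemma~\ref{lem:window} gives
\[
\frac{\E[\psi Z^{\otimes2j}]}{(2j-1)!!}=\sum_tq_t\,c_t^{\otimes2j}.
\]
Let $d=\lceil\log_2(2T)\rceil$ and $\Pi_0=1$. For $j=1,\dots,d$, define
\[
\varphi_j(z)=(\Pi_{j-1}z^{\otimes(j-1)})\otimes z,\qquad G_j=\sum_tq_t\,\varphi_j(c_t)\varphi_j(c_t)^\top .
\]
The matrix $G_j$ has size at most $Tp$ and rank at most $T$. Estimate it to operator norm $\vartheta$ by averaging the real part of $\psi\varphi_j(Z)\varphi_j(Z)^\top/(2j-1)!!$ over fresh examples. Let $U_j$ hold the top $T$ eigenvectors of the estimate, or all of them if there are fewer. Put $\Pi_j=U_j^\top(\Pi_{j-1}\otimes I)$.

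The rows of $\Pi_j$ are orthonormal. Given the task, $Z$ is a circular complex Gaussian vector with covariance at most $2I$. So $\E|\langle A,Z^{\otimes2j}\rangle|^2\le4^j(2j)!$ for every unit tensor $A$. Each averaged entry therefore has second moment at most $2j\,4^j$. Hence $\poly(p,T,1/\vartheta)$ examples make all $d$ estimates accurate with probability at least $1/2$.

If $e$ is a unit vector orthogonal to the columns of $U_j$, the rank bound gives
\[
q_t\langle e,\varphi_j(c_t)\rangle^2\le e^\top G_je\le2\vartheta .
\]
Since $\|c_t\|\le1$, induction on $j$ shows that $c_t^{\otimes d}$ is within $\sqrt{2d\vartheta/q_t}$ of the row space of $\Pi_d$. A choice $\vartheta=\alpha/\poly(T)$ makes this at most $(\mu/3)^d/2$ for active tasks. By Lemma~\ref{lem:window}, $\langle c_t^{\otimes d},u_t^{\otimes d}\rangle\ge(\mu/3)^d$. It follows that $\|\Pi_du_t^{\otimes d}\|\ge(\mu/3)^d/2$.

So some row $V$ of $\Pi_d$ has $|\langle V,u_t^{\otimes d}\rangle|\ge(\mu/6)^d$. Return a random row, and apply Lemma~\ref{lem:search} with $\beta=\mu/6$ and $\zeta=1/(2T)$.

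Only the matrices $U_j$ are stored, and $\varphi_j(Z)$ is computed from them recursively. The entries of $YY^\top$ in Lemma~\ref{lem:round} have the form $V^\top(A_1\otimes\dots\otimes A_d)V$ for $p\times p$ matrices $A_j$. They are obtained in polynomial time from the recursion $B_0=1$, $B_j=U_j^\top(B_{j-1}\otimes A_j)U_j$.
\end{proof}

\begin{proof}[Proof of the corollary]
Draw $m$ pair indices with replacement. An index repeats with probability at most $\delta$, and a broken pair is drawn with probability at most $\delta$. Without repetitions the indices form a uniform $m$-subset in random order. So the shuffled buffer can be coupled with $m$ independent examples and companions, in such a way that they agree with probability at least $1-2\delta$. Apply Theorem~\ref{thm:pairs}.
\end{proof}

\section{Limitations and Future Work}\label{app:limits}

The exponents in Theorems~\ref{thm:upper} and~\ref{thm:sq} differ by a factor $(\log\log T)^2$. The exponents of our algorithms depend on the condition number $\kappa$, and we have not optimized any constant.

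The lower bound for recovering a task is proved in the SQ model, and its instances have unequal noise levels. The lower bound with equal noise concerns density estimation, and relies on the hardness of sparse parities. When every task is noiseless, Theorem~\ref{thm:upper} gives quasi-polynomial time, but we do not know whether polynomial time is possible.

Finally, our features are centered Gaussians or mixtures of them. It would be valuable to know which other feature distributions admit quasi-polynomial learning without task labels.

\end{document}
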